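\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Dimension of Independence Preserving Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independence preserving embeddings represent conditional independence by partial orthogonality of vectors. Jiang, Aragam and Veitch showed that $n$ such vectors can be compressed while keeping their inner products and Markov boundaries up to an error $\eps$. Their dimension grows at least exponentially in the boundary size $r$ and depends on the spectrum of the Gram matrix. We determine the optimal dimension. For $3\le r\le n^{0.99}$ and every $\eps\le 1/3$, it is
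$\Theta(\min\{n,\eps^{-2}\log(2+\eps^2n)\})$,
with no dependence on $r$ or on the spectrum. If residuals must also have small \emph{cosine similarity}, the optimal order gains only an additive $r$. The upper bound is attained by a linear map and extends the sharp Johnson--Lindenstrauss bound from inner products to partial orthogonality. The lower bound holds for arbitrary maps, already when every Markov boundary has at most three elements.
\end{abstract}

\section{Introduction}

An embedding can store the independence structure of a distribution in its geometry. Two vectors are \emph{partially orthogonal} given a set $M$ if their residuals after projection onto the span of $M$ are orthogonal. Jiang, Aragam and Veitch \cite{JAV23} use this relation to define \emph{independence preserving embeddings} (IPE), and they construct one for every distribution on $n$ variables. Their construction takes $n$ dimensions, far more than embeddings have in practice. This leads to the question studied here: \emph{How many dimensions does it take to preserve the \textbf{Markov boundaries} of an embedding along with its \textbf{inner products}?}

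The dimension reduction theorem of \cite[Section~4.2]{JAV23} gives a first answer. Suppose that $n$ unit vectors have a nonsingular Gram matrix $\Sigma$ and Markov boundaries of size at most $r$. Then error $\eps$ can be achieved in dimension
\begin{equation}\label{eq:old}
\Big\lceil \frac{20\log(2n)}{(\eps')^2}\Big\rceil,\qquad
\eps'=\min\Big\{\frac12,\ \frac{\lambda_{\min}(\Sigma)}{2r^2},\
\frac{\eps}{(r+1)^3}\Big(\frac{\lambda_{\min}(\Sigma)}{2\lambda_{\max}(\Sigma)+2(r+1)^2}\Big)^{r}\Big\}.
\end{equation}
Even for well-conditioned vectors, this exceeds $n$ once $r$ reaches a constant multiple of $\log n/\log\log n$. We show that the right order is
\[
D(n,\eps)=\min\{n,\ \eps^{-2}\log(2+\eps^2n)\}.
\]

Two observations drive the proof. First, the residual of a vector depends nonlinearly on the compressing map, but it can be held in place by $r$ \emph{linear} equations on the new inner product. A map into $\R^k$ can afford about $k^2$ such equations. Second, boundaries of size three can carry out additions, so they can reproduce any family of vectors with few nonzero coordinates. We construct such a family that is as hard to compress as an arbitrary one.

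\paragraph{Contributions}
Our results are as follows.
\begin{enumerate}
\item We show that the optimal dimension is $\Theta(D(n,\eps))$ for the guarantee of \cite{JAV23}, and $\Theta(r+D(n,\eps))$ for a stronger guarantee on cosine similarities. This holds for $r\ge3$ whenever $r\le n^{1-\eta}$ or $\eps^2n\ge n^{\eta}$, for any fixed $\eta>0$ (Theorem~\ref{thm:main}).
\item We give a linear map into $O(\sqrt{nr}+D(n,\eps))$ dimensions that has the stronger guarantee. It also preserves \emph{exactly} the coefficients of the projection of each vector onto its Markov boundary (Section~\ref{sec:exact}).
\item We prove the lower bound $\Omega(D(n,\eps))$ for boundaries of size three, for all $n$ and all $\eps\le1/3$. The argument includes a proof of the optimal Johnson--Lindenstrauss lower bound that does not count configurations (Section~\ref{sec:lower}).
\end{enumerate}

\paragraph{Related work}
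For inner products alone, the bound $O(\eps^{-2}\log n)$ comes from the lemma of Johnson and Lindenstrauss \cite{JL84}. Larsen and Nelson \cite{LN17} and Alon and Klartag \cite{AK17} proved the lower bound $\Omega(D(n,\eps))$ by counting arguments, with no restriction on Markov boundaries. Jain \cite{Jai26} recently proved the matching upper bound by iterated rank reduction.

We know of no published improvement of \eqref{eq:old}, but known tools yield several. Subspace embeddings \cite{Sar06} give $O(\eps^{-2}(r+\log n))$. Applying Jain's rank reduction to nets of the relevant subspaces gives $O(\eps^{-2}(r+\log(2+\eps^2n)))$. Fisher's calculation of the law of a sample partial correlation \cite{Fis24}, familiar in structure learning \cite{KB07}, gives $r+O(\eps^{-2}\log n)$; we record it in Section~\ref{sec:gauss}. None of these reaches the optimal order throughout our range.

Our upper bound follows Jain's scheme and adds exact constraints, whose square-root cost is that of Barvinok \cite{Bar95} and Pataki \cite{Pat98}. In place of his matrix version of the Lovett--Meka walk \cite{LM15} we use a short extremal argument, related to the potential methods of \cite{LRR17,PV23}. In the lower bound, lowering degrees by copying variables is a standard device (see, e.g., \cite{For01}). Jain and Tu \cite{JT26} obtain a degree-three lower bound for a different problem, in which only the distances along the edges of a given graph are preserved.

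\section{Partial Orthogonality and Markov Boundary}\label{sec:prelim}

Throughout, $U=\{u_1,\dots,u_n\}$ is a set of $n\ge2$ linearly independent unit vectors in $\R^n$ with Gram matrix $\Sigma$, as in \cite{JAV23}. We write $\res_M(v)$ for the residual of $v$ after orthogonal projection onto $\spn M$. The operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Markov boundaries}

A set $M\subseteq U\setminus\{u_i\}$ is a \emph{Markov blanket} of $u_i$ if $\ip{\res_M(u_i)}{\res_M(u_j)}=0$ for all $u_j\notin M\cup\{u_i\}$. A blanket that is minimal under inclusion is a \emph{Markov boundary}. The following description is classical \cite{Lau96}, and we include its short proof.

\begin{lemma}\label{lem:precision}
The unique Markov boundary of $u_i$ is $M_i=\{u_j: j\ne i,\ (\Sigma^{-1})_{ij}\neq0\}$.
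\end{lemma}
\begin{proof}
The vector $w=\sum_j(\Sigma^{-1})_{ij}u_j$ spans the orthogonal complement of $U\setminus\{u_i\}$. Since $\ip{\res_M(u_i)}{\res_M(u_j)}=\ip{\res_M(u_i)}{u_j}$, the set $M$ is a blanket exactly when $\res_M(u_i)$ is parallel to $w$. The orthogonal complement of $\spn M$ in $\spn(M\cup\{u_i\})$ is the line through $\res_M(u_i)$. So the condition is equivalent to $w\in\spn(M\cup\{u_i\})$, that is, to $M\supseteq M_i$.
\end{proof}

\subsection{Reductions}

Call $(i,j)$ a \emph{test pair} if $u_j\notin M_i\cup\{u_i\}$.

\begin{definition}[Reduction]\label{def:red}
Let $g:U\to\R^k$ and put $\tilde z_{ij}=\res_{g(M_i)}(g(u_j))$. The map $g$ is an \emph{$\eps$-reduction} if
\begin{enumerate}[label=(R\arabic*)]
\item $|\ip{g(u_i)}{g(u_j)}-\ip{u_i}{u_j}|\le\eps$ for all $i,j$;
\item $|\ip{\tilde z_{ii}}{\tilde z_{ij}}|\le\eps$ for every test pair $(i,j)$.
\end{enumerate}
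It is a \emph{strong $\eps$-reduction} if in addition
\begin{enumerate}[label=(R\arabic*),start=3]
\item $\tilde z_{ij}\ne0$ whenever $u_j\notin M_i$ (including $j=i$), and $|\ip{\tilde z_{ii}}{\tilde z_{ij}}|\le\eps\|\tilde z_{ii}\|\,\|\tilde z_{ij}\|$ for every test pair $(i,j)$.
\end{enumerate}
\end{definition}

The theorem of \cite{JAV23} asserts (R2), and the map in its proof also satisfies (R1). Some condition like (R1) is needed, since the zero map satisfies (R2). Condition (R3) rules out residuals that have a small inner product merely because they are short.

\section{Optimal Dimension Reduction of IPE}\label{sec:upper}

Let $k(n,r,\eps)$ be the least $k$ such that every $U$ with $\max_i|M_i|\le r$ has an $\eps$-reduction into $\R^k$. Define $k_{\mathrm s}(n,r,\eps)$ in the same way for strong reductions. Our main result determines both. Proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
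Let $3\le r<n$, $0<\eps\le1/3$ and $0<\eta<1$. If $r\le n^{1-\eta}$ or $\eps^2n\ge n^{\eta}$, then
\begin{align*}
c\,D(n,\eps)&\le k(n,r,\eps)\le \frac C\eta\,D(n,\eps),\\
c\,\big(r+D(n,\eps)\big)&\le k_{\mathrm s}(n,r,\eps)\le r+\frac C\eta\,D(n,\eps).
\end{align*}
The lower bounds hold without the condition involving $\eta$.
\end{theorem}

\subsection{Random Projection}\label{sec:gauss}

We begin with a baseline. Under a Gaussian map, the images of a subspace and of vectors orthogonal to it are independent. This is the idea behind Fisher's calculation, and it allows $\eps'$ in \eqref{eq:old} to be replaced by $\eps$.

\begin{proposition}\label{prop:gauss}
Let $0<\eps<1$ and $\max_i|M_i|\le r$. Let $g$ be a $k\times n$ matrix with independent $N(0,1/k)$ entries. With probability at least $1-(2n)^{-1/2}$, the map $g$ is an $\eps$-reduction if $k\ge20\eps^{-2}\log(2n)$, and a strong $\eps$-reduction if $k\ge r+20\eps^{-2}\log(2n)$.
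\end{proposition}

\subsection{From Random Projection to Exact Constraints}\label{sec:exact}

For small $\eps$, the factor $\log(2n)$ is too large, and we choose the map according to $U$. Let $w_i=\res_{M_i}(u_i)$. If a linear map $g$ keeps $g(w_i)$ exactly orthogonal to $g(M_i)$, then $g(w_i)$ is the new residual. These are at most $nr$ linear equations on $g^Tg$.

\begin{theorem}\label{thm:exact}
Let $0<\eps<1$ and $\max_i|M_i|\le r$. There is a linear map $g:\R^n\to\R^k$ with
\[
k\le C\big(\sqrt{nr}+\eps^{-2}\log(2+\eps^2n)\big)
\]
that is a strong $\eps$-reduction of $U$ and satisfies $\res_{g(M_i)}(g(u_i))=g(\res_{M_i}(u_i))$ for every $i$.
\end{theorem}

\begin{remark}
Take $r=\lfloor n^{0.99}\rfloor$ and $\eps^2n=\log n$. Then Proposition~\ref{prop:gauss} and all the earlier bounds for reductions listed in the introduction are $\Omega(n)$. Theorem~\ref{thm:exact} gives $O(n\log\log n/\log n)$.
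\end{remark}

\section{Limits of Dimension Reduction}\label{sec:lower}

One might hope that very small Markov boundaries allow further compression. In the worst case they do not.

\begin{theorem}\label{thm:lower}
For every $n\ge2$ and $0<\eps\le1/3$, there is a set $U$ with $\max_i|M_i|\le3$ such that every map $g:U\to\R^k$ satisfying \textup{(R1)} has $k\ge c\,D(n,\eps)$.
\end{theorem}

\subsection{Universality of Small Markov Boundaries}

Any family of unit vectors can be approximated inside a set with boundaries of size three, at the price of four vectors per nonzero coordinate.

\begin{lemma}\label{lem:three}
Let $X\subset\R^N$ be a finite set of unit vectors with $Z$ nonzero coordinates in total. Let $n\ge N+4Z$ and $\delta>0$. Then there are a set $U$ of size $n$ with $\max_i|M_i|\le3$ and a map $\iota:X\to U$ such that $|\ip{\iota(x)}{\iota(y)}-\ip xy|\le\delta$ for all $x,y\in X$.
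\end{lemma}

The hard vectors of \cite{LN17} have about $\eps^{-2}$ nonzero coordinates each. Lemma~\ref{lem:three} has room for about $\eps^2n$ of them, which is too few to force dimension $\eps^{-2}$ when $\eps\ll n^{-1/4}$. To cover every $\eps$ we need a sparser family.

\subsection{Sparse Vectors That Cannot Be Compressed}

In the following family, the number of nonzero coordinates per ambient dimension is bounded in terms of $q$ alone.

\begin{theorem}\label{thm:sparse}
Let $q\ge1$ and $N\ge4q$ be integers. There is a finite set $X\subset\R^N$ of unit vectors, with at most $100Nq^320^q$ nonzero coordinates in total, that has the following property. If $\delta>0$, $N<q/(2400\delta)^2$, and $f:X\to\R^k$ satisfies
\begin{equation}\label{eq:gram}
|\ip{f(x)}{f(y)}-\ip xy|\le\delta\qquad\text{for all }x,y\in X,
\end{equation}
then $k>N/2$.
\end{theorem}

The set $X$ is a union of nets in $q$-dimensional subspaces. On each subspace we replace $f$ by its linear part, and show that the error between any two subspaces has nuclear norm $O(\delta q)$. A typical $q\times q$ matrix with entries $\pm\delta$ has nuclear norm of order $\delta q^{3/2}$. This saving of $\sqrt q$ produces the factor $q$ in the dimension.

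\section{Conclusion}

Preserving Markov boundaries of size up to $n^{1-\eta}$ takes the same order of dimension as preserving inner products alone. Preserving them in cosine similarity adds only $r$, and neither bound can be improved by more than a constant factor when $r\ge3$. Two cases are not settled here. For $r\le2$ we do not prove a matching lower bound. When $r=n^{1-o(1)}$ and $\eps^2n\le n^{o(1)}$ hold together, our upper and lower bounds may differ, by a factor of at most $O(\log n)$.

\begin{thebibliography}{LRR17}
\bibitem[AK17]{AK17} N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. \emph{FOCS}, 2017.
\bibitem[Bar95]{Bar95} A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 1995.
\bibitem[DS01]{DS01} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, 2001.
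\bibitem[Fis24]{Fis24} R. A. Fisher. The distribution of the partial correlation coefficient. \emph{Metron}, 1924.
\bibitem[For01]{For01} G. D. Forney. Codes on graphs: normal realizations. \emph{IEEE Trans. Inform. Theory}, 2001.
\bibitem[Gor85]{Gor85} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\bibitem[Jai26]{Jai26} V. Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782, 2026.
\bibitem[JT26]{JT26} V. Jain and D. Tu. On graphically local versions of metric embeddings. arXiv:2608.15779, 2026.
\bibitem[JAV23]{JAV23} Y. Jiang, B. Aragam and V. Veitch. Uncovering meanings of embeddings via partial orthogonality. \emph{NeurIPS}, 2023. arXiv:2310.17611.
\bibitem[JL84]{JL84} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 1984.
\bibitem[KB07]{KB07} M. Kalisch and P. B\"uhlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{JMLR}, 2007.
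\bibitem[LN17]{LN17} K. G. Larsen and J. Nelson. Optimality of the Johnson--Lindenstrauss lemma. \emph{FOCS}, 2017.
\bibitem[Lau96]{Lau96} S. Lauritzen. \emph{Graphical Models}. 1996.
\bibitem[LRR17]{LRR17} A. Levy, H. Ramadas and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. \emph{IPCO}, 2017.
\bibitem[LM15]{LM15} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 2015.
\bibitem[ODo14]{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. 2014.
\bibitem[Pat98]{Pat98} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 1998.
\bibitem[PV23]{PV23} L. Pesenti and A. Vladu. Discrepancy minimization via regularization. \emph{SODA}, 2023.
\bibitem[Sar06]{Sar06} T. Sarl\'os. Improved approximation algorithms for large matrices via random projections. \emph{FOCS}, 2006.
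\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. 2018.
\end{thebibliography}

\appendix
\section{Additional Proofs}\label{app}

Besides symmetrization and the Sudakov--Fernique inequality \cite{Ver18}, we use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item For $0<\eps<1$, $\Pr(|\chi^2_k/k-1|>\eps)\le2e^{-k\eps^2/8}$. If $\theta$ is uniform on $S^{m-1}$, then $\Pr(|\theta_1|>\eps)\le2e^{-m\eps^2/2}$.
\item The sphere $S^{d-1}$ has a $\gamma$-net of size at most $(1+2/\gamma)^d$. For symmetric $A$, the maximum of $|x^TAx|$ over a $1/4$-net is at least $\|A\|_\op/2$.
\item Let $G$ be an $\ell\times q$ standard Gaussian matrix with $\ell\ge q$. Its least singular value has mean at least $\sqrt\ell-\sqrt q$. For a fixed matrix $B$, $\E\|G^TB\|_\op\le\sqrt q\,\|B\|_\op+\|B\|_F$ \cite{Gor85,DS01}.
\item Let $\xi,\xi'$ be standard Gaussian vectors in $\R^q$, jointly Gaussian with $\E\,\xi'\xi^T=\theta I$. If $F:\R^q\to\R^k$ is square integrable for the Gaussian measure, then $\E\ip{F(\xi)}{F(\xi')}=\sum_{j\ge0}\theta^jW_j$, where $W_j$ is the squared $L^2$ norm of the Hermite component of $F$ of degree $j$ \cite[Chapter~11]{OD14}.
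\end{enumerate}
We also use \emph{polarization}: if $x,y$ are unit vectors and a linear map $g$ preserves both $\|x\pm y\|^2$ to relative error $\delta$, then $|\ip{gx}{gy}-\ip xy|\le\delta$.

\subsection{Dimension Reduction of IPE}

Write $L_i=\spn M_i$, $z_{ij}=\res_{M_i}(u_j)$ and $w_i=z_{ii}$. For a test pair, $w_i$ and $z_{ij}$ are nonzero, have norm at most one, and are orthogonal to each other and to $L_i$. If $g$ is linear and $Q_i$ is the projection onto $(gL_i)^\perp$, then $\tilde z_{ij}=Q_i\,gz_{ij}$.

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
By polarization, (R1) follows from preserving $n^2$ squared norms to relative error $\eps$. By (F1), this fails with probability at most $2n^2e^{-k\eps^2/8}\le\frac12(2n)^{-1/2}$.

Fix a test pair. By orthogonality, $g|_{L_i}$, $gw_i$ and $gz_{ij}$ are independent. Almost surely $Q_i$ has rank $m=\max\{k-|M_i|,0\}$. Given $g|_{L_i}$, the pair $(\tilde z_{ii},\tilde z_{ij})$ is therefore distributed, in orthonormal coordinates on the range of $Q_i$, as
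\[
\big(\|w_i\|\,\xi/\sqrt k,\ \|z_{ij}\|\,\zeta/\sqrt k\big),
\]
where $\xi,\zeta$ are independent standard Gaussian vectors in $\R^m$. For $|\lambda|\le1/2$ we have $\E e^{\lambda\ip\xi\zeta}=(1-\lambda^2)^{-m/2}\le e^{k\lambda^2}$. Taking $\lambda=\pm\eps/2$ gives $\Pr(|\ip\xi\zeta|>k\eps)\le2e^{-k\eps^2/4}$. Hence (R2) fails with probability at most $\frac12(2n)^{-3}$.

If $k\ge r+20\eps^{-2}\log(2n)$, then $m\ge20\eps^{-2}\log(2n)$. All the residuals in (R3) are then almost surely nonzero. Their cosine is that of $\xi$ and $\zeta$, so by (F1), condition (R3) fails with probability at most $\frac12(2n)^{-8}$. The three bounds sum to at most $(2n)^{-1/2}$.
\end{proof}

Theorem~\ref{thm:exact} rests on the next lemma, a version of the rank reduction step of \cite{Jai26} with exact constraints and unequal tolerances.

\begin{lemma}\label{lem:step}
Let $(x_b)$ be finitely many vectors in $\R^d$ with thresholds $t_b\ge1$, and let $T=\sum_be^{-t_b^2/2}$. Let $(y_l,y_l')$, $1\le l\le L$, be pairs of vectors in $\R^d$. If $L+T\le d^2/32$, there is a linear map $g:\R^d\to\R^{\lfloor3d/4\rfloor}$ such that, for all $l$ and $b$,
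\[
\ip{gy_l}{gy_l'}=\ip{y_l}{y_l'},\qquad
\big|\|gx_b\|^2-\|x_b\|^2\big|\le\frac{7t_b}{\sqrt d}\|x_b\|^2 .
\]
\end{lemma}
\begin{proof}
We may assume that each $x_b$ is a unit vector. Put $\rho=\sqrt d/7$. Let $\mathcal K$ be the set of symmetric $d\times d$ matrices $H$ with
\[
\|H\|_\op\le\rho,\qquad y_l^THy_l'=0\ \text{ for all }l,\qquad |x_b^THx_b|\le t_b\ \text{ for all }b.
\]
This set is compact, convex and symmetric about $0$. Let $H\in\mathcal K$ maximize
\[
\Phi(H)=\tfrac12\|H\|_F^2-\sum_b\exp\big(\tfrac12(x_b^THx_b)^2-\tfrac12t_b^2\big),
\]
and write $a_b=x_b^THx_b$ and $p_b=e^{(a_b^2-t_b^2)/2}$.

Since $sH\in\mathcal K$ for $0\le s\le1$, the derivative of $\Phi(sH)$ at $s=1$ is nonnegative. Thus
\begin{equation}\label{eq:first}
\sum_ba_b^2p_b\le\|H\|_F^2\le d^2/49 .
\end{equation}
Call $b$ \emph{tight} if $|a_b|=t_b$. A tight index contributes $t_b^2\ge1$ to this sum, so there are at most $d^2/49$ of them.

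Let $F$ be the span of the eigenvectors of $H$ with eigenvalue in $(-\rho,\rho)$. Let $P_F$ be the projection onto $F$, and let $m=\dim F$. Let $\mathcal W$ be the space of symmetric matrices $B=P_FBP_F$ with $y_l^TBy_l'=0$ for all $l$ and $x_b^TBx_b=0$ for all tight $b$. Then
\[
\dim\mathcal W\ge m^2/2-L-d^2/49 .
\]
For $B\in\mathcal W$ we have $H+sB\in\mathcal K$ for all small $|s|$. The second derivative of $\Phi(H+sB)$ at $s=0$ is therefore nonpositive, which means
\[
\|B\|_F^2\le\sum_b(1+a_b^2)\,p_b\,(x_b^TBx_b)^2 .
\]
Sum this over a Frobenius-orthonormal basis of $\mathcal W$. Since $\|x_bx_b^T\|_F=1$, Bessel's inequality gives $\dim\mathcal W\le\sum_b(1+a_b^2)p_b$. Now $p_b\le a_b^2p_b$ if $|a_b|\ge1$, and $p_b\le2e^{-t_b^2/2}$ otherwise. By \eqref{eq:first}, $\dim\mathcal W\le2d^2/49+2T$. Comparing the two bounds,
\[
\frac{m^2}2\le\frac{3d^2}{49}+L+2T\le\Big(\frac3{49}+\frac1{16}\Big)d^2<\frac{d^2}8 .
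\]
So more than $d/2$ eigenvalues of $H$ equal $\pm\rho$. After replacing $H$ by $-H$ if necessary, at least $d/4$ of them equal $-\rho$. Then $I+H/\rho$ is positive semidefinite of rank at most $3d/4$. Factor it as $g^Tg$. The conclusions follow from $H\in\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
As exact pairs take $(w_i,u)$ for all $i$ and all $u\in M_i$, so that $L\le nr$. As the vectors $x_b$ take two families.
\begin{enumerate}[label=(\roman*)]
\item The nonzero vectors $u_i\pm u_j$ for $i\le j$, and $w_i/\|w_i\|\pm z_{ij}/\|z_{ij}\|$ for all test pairs. There are at most $3n^2$ of them. Their threshold is $t=\sqrt{4\log(2+\eps^2n)}$.
\item For every $i$ and every $u_j\notin M_i$, including $j=i$, a $1/4$-net of the unit sphere of $L_i+\R u_j$. By (F2), at most $n^29^{r+1}$ vectors are needed. Their threshold is $t'=\sqrt{2\log(n^29^{r+1})}$.
\end{enumerate}
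Then $T\le3n^2(2+\eps^2n)^{-2}+1\le4\eps^{-4}$. Let $k=\lceil C(\sqrt{nr}+\eps^{-2}\log(2+\eps^2n))\rceil$. We may assume $r<n$, so that $r\le\sqrt{nr}$. Also $\log n\le\eps^{-2}\log(2+\eps^2n)$, because $x\log(2+n/x)$ increases with $x$. For large enough $C$ we therefore have
\[
k^2\ge32(L+T),\qquad 112\,t/\sqrt k\le\eps/2,\qquad 112\,t'/\sqrt k\le1/4 .
\]

Start in $\R^n$ and apply Lemma~\ref{lem:step} to the current images of these vectors and pairs for as long as the dimension exceeds $k$. Let $g$ be the composite map, followed by an inclusion into $\R^k$. The dimensions $d$ at which the lemma is applied exceed $k$, and each is at most $3/4$ of the one before. Hence $\sum d^{-1/2}\le k^{-1/2}/(1-\sqrt3/2)\le8/\sqrt k$. The relative error of $\|gx_b\|^2$ is thus at most
\[
e^{56t_b/\sqrt k}-1\le112\,t_b/\sqrt k .
\]
This is at most $\eps/2$ on family (i) and at most $1/4$ on family (ii).

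Polarization gives (R1). The exact pairs give $gw_i\perp gL_i$, so $\tilde z_{ii}=gw_i$, which is the last claim of the theorem. For a test pair, polarization then gives
\[
|\ip{\tilde z_{ii}}{\tilde z_{ij}}|=|\ip{gw_i}{Q_i\,gz_{ij}}|=|\ip{gw_i}{gz_{ij}}|\le\tfrac\eps2\|w_i\|\,\|z_{ij}\|,
\]
which proves (R2). Finally, let $u_j\notin M_i$. By (F2), $\|gx\|^2\ge\frac12\|x\|^2$ on $L_i+\R u_j$. Therefore
\[
\|\tilde z_{ij}\|^2=\min_{y\in L_i}\|g(u_j-y)\|^2\ge\tfrac12\|z_{ij}\|^2>0 .
\]
The last two displays prove (R3).
\end{proof}

\subsection{Universality of Small Markov Boundaries}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
We build a weighted directed acyclic graph. Edges have weight one unless stated otherwise.

For each coordinate $t\in[N]$ create a \emph{source}. Attach to it a directed path of \emph{relays}, one for each $x\in X$ with $x_t\ne0$. Give the relay of $(x,t)$ an additional child, its \emph{port}, along an edge of weight $x_t$. If $x$ has ports $\pi_1,\dots,\pi_h$, set $c_1=\pi_1$. For $l=2,\dots,h$, create a \emph{sum node} with parents $c_{l-1}$ and $\pi_l$, and a \emph{carry} $c_l$ whose only parent is that sum node. Call $c_h$ the \emph{output} of $x$. There are at most $N+4Z$ nodes. Add isolated sources until there are exactly $n$.

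Let $(e_v)$ be an orthonormal basis of $\R^n$ indexed by the nodes, and identify $\R^N$ with the span of the basis vectors of the first $N$ sources. Let $B_{vp}$ be the weight of the edge $p\to v$, or zero if there is none. Put $\tau_v=1$ for sources and $\tau_v=\tau>0$ for all other nodes. Define recursively
\[
y_v=\sum_pB_{vp}\,y_p+\tau_ve_v .
\]
These vectors form a triangular system with nonzero diagonal, so they are linearly independent. As $\tau\to0$, the vector at the output of $x$ tends to $x$. Let $U=\{y_v/\|y_v\|\}$, and let $\iota(x)$ be the normalized vector at the output of $x$. For small $\tau$, the required bound on inner products holds.

The Gram matrix of the $y_v$ has inverse $(I-B)^T\operatorname{diag}(\tau_v^{-2})(I-B)$, and normalization does not change its zero pattern. By Lemma~\ref{lem:precision}, the boundary of a node contains only its parents, its children, and other parents of its children. A source has at most one such node. A relay has one parent and at most two children, neither of which has another parent. A sum node has two parents and one child, which has no other parent. A port or a carry has one parent and at most one child, which has one other parent. So every boundary has at most three elements.
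\end{proof}

\subsection{Sparse Vectors That Cannot Be Compressed}

By an \emph{isometry} we mean an $N\times q$ matrix $J$ with $J^TJ=I$. Fix a $1/2$-net $\mathcal N$ of $S^{q-1}$ with $|\mathcal N|\le5^q$. The first lemma linearizes an arbitrary map on a union of copies of $\mathcal N$.

\begin{lemma}\label{lem:nuclear}
Let $J_1,\dots,J_m$ be isometries and $X=\bigcup_aJ_a\mathcal N$. If $f:X\to\R^k$ satisfies \eqref{eq:gram}, there are $k\times q$ matrices $A_1,\dots,A_m$ such that
\[
\|A_a^TA_b-J_a^TJ_b\|_*\le20\,\delta q\qquad\text{for all }a,b.
\]
\end{lemma}
\begin{proof}
Every $\xi\in\R^q$ equals $\|\xi\|x+\xi'$ for some $x\in\mathcal N$ and some $\xi'$ with $\|\xi'\|\le\|\xi\|/2$. Iterating with a fixed rule for ties gives measurable functions $c_x$ with
\[
\xi=\sum_{x\in\mathcal N}c_x(\xi)\,x,\qquad\sum_{x\in\mathcal N}|c_x(\xi)|\le2\|\xi\| .
\]
Both properties survive replacing $c_x(\xi)$ by $(c_x(\xi)-c_x(-\xi))/2$, so we may take each $c_x$ odd. Define the odd function $F_a(\xi)=\sum_xc_x(\xi)f(J_ax)$. By \eqref{eq:gram} and bilinearity,
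\begin{equation}\label{eq:ext}
|\ip{F_a(\xi)}{F_b(\xi')}-\ip{J_a\xi}{J_b\xi'}|\le4\delta\|\xi\|\,\|\xi'\|\qquad\text{for all }a,b,\xi,\xi'.
\end{equation}
For any coupling of two standard Gaussian vectors $\xi,\xi'$, the right side has mean at most $4\delta q$.

Let $\xi$ be standard Gaussian. Put $A_a=\E\,F_a(\xi)\xi^T$ and $h_a(\xi)=F_a(\xi)-A_a\xi$. Since $F_a$ is odd, $h_a$ has only Hermite components of degree at least three. Let $W_1=\|A_a\|_F^2$ and $W=\E\|h_a(\xi)\|^2$. Apply (F4) and \eqref{eq:ext} with $b=a$, for $\theta=1$ and for $\theta=1/2$:
\[
W_1+W\le q+4\delta q,\qquad \frac{W_1}2+\frac W8\ge\frac q2-4\delta q .
\]
Subtracting twice the second inequality from the first gives $W\le16\delta q$.

Now let $O$ be any orthogonal $q\times q$ matrix. Both $\xi$ and $O\xi$ are standard Gaussian, and $h_a,h_b$ are orthogonal to all linear functions. Hence
\[
\E\ip{F_a(\xi)}{F_b(O\xi)}=\tr(A_a^TA_bO)+\E\ip{h_a(\xi)}{h_b(O\xi)} .
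\]
The last term is at most $16\delta q$ in absolute value, by Cauchy--Schwarz. By \eqref{eq:ext}, the left side is within $4\delta q$ of $\tr(J_a^TJ_bO)$. So $\tr((A_a^TA_b-J_a^TJ_b)O)\le20\delta q$. The maximum of this trace over $O$ is the nuclear norm.
\end{proof}

The second lemma supplies subspaces that are sparse but meet every fixed subspace as uniformly random ones would. A fixed subspace can be concentrated in a way that is bad for one level of sparsity, so we average over $q$ levels.

\begin{lemma}\label{lem:frame}
Let $N\ge4q$ and $m=100Nq^2$. There are isometries $J_1,\dots,J_m$, each with at most $4^qq$ nonzero rows, such that
\begin{enumerate}[label=\textup{(\alph*)}]
\item the matrix $S=\frac N{mq}\sum_aJ_aJ_a^T$ satisfies $\|S-I\|_F\le\sqrt N/5$;
\item $\frac1m\sum_a\|J_a^TY\|_\op\le30\sqrt{q/N}$ for every $N\times q$ matrix $Y$ with $\|Y\|_\op\le1$.
\end{enumerate}
\end{lemma}
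\begin{proof}
Draw a random isometry $J$ as follows. Choose $s$ uniformly from $\{1,\dots,q\}$ and put $\ell=\min\{N,4^sq\}$. Choose a uniformly random $\ell$-element set $\Lambda\subseteq[N]$. Let $J$ be a Haar distributed isometry into the coordinate subspace $\R^\Lambda$. Let $J_1,\dots,J_m$ be independent copies of $J$.

We have $\E JJ^T=(q/N)I$ and $\|JJ^T\|_F^2=q$. Hence $\E\|S-I\|_F^2\le N^2/(mq)\le N/100$, and (a) fails with probability at most $1/4$.

\emph{A fixed matrix $Y$.} Let $v_i\in\R^q$ be $\sqrt N$ times the $i$th row of $Y$, and write $\E_i$ for the average over $i\in[N]$. Then $\E_iv_iv_i^T\preceq I$ and $\E_i\|v_i\|^2\le q$. Let $V$ be the $\ell\times q$ matrix with rows $v_i/\sqrt\ell$, $i\in\Lambda$.

Condition on $\Lambda$. An $\ell\times q$ standard Gaussian matrix has polar decomposition $G=J_0R$, where $J_0$ is a Haar isometry independent of $R=(G^TG)^{1/2}$. By orthogonal invariance $\E R=\kappa I$ for a scalar $\kappa$. Since $\ell\ge4q$, (F3) gives $\kappa\ge\sqrt\ell/2$. By Jensen's inequality, $\kappa\,\E\|J_0^TV\|_\op\le\E\|G^TV\|_\op$. As $\sqrt N J^TY$ has the law of $\sqrt\ell\,J_0^TV$, (F3) yields
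\begin{equation}\label{eq:chevet}
\sqrt N\;\E\big[\|J^TY\|_\op\,\big|\,\Lambda\big]\le2\big(\sqrt q\,\|V\|_\op+\|V\|_F\big).
\end{equation}
Clearly $\E\|V\|_F\le\sqrt q$. We claim that $\E\|V\|_\op\le6$.

Condition on $s$. If $\ell=N$, then $\|V\|_\op\le1$. Otherwise $\ell=\ell_s:=4^sq$. Call $i$ \emph{light} if $\|v_i\|^2\le\ell_s$ and \emph{heavy} otherwise, and put
\[
\alpha_s=\ell_s^{-1}\,\E_i\big[\|v_i\|^4\mathbf 1_{\text{light}}\big],\qquad
\beta_s=\ell_s^{1/2}\,\E_i\big[\|v_i\|\mathbf 1_{\text{heavy}}\big].
\]
The sum of the norms of the heavy rows of $V$ has mean $\beta_s$. The light rows form a matrix of operator norm $\|\Gamma\|_\op^{1/2}$, where $\Gamma=\ell^{-1}\sum_{i\in\Lambda\text{ light}}v_iv_i^T$. We have $0\preceq\E\Gamma\preceq I$. The variance of a sample mean without replacement is at most that with replacement, so $\E\|\Gamma-\E\Gamma\|_F^2\le\alpha_s$. Therefore
\[
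\E\big[\|V\|_\op\,\big|\,s\big]\le(1+\sqrt{\alpha_s})^{1/2}+\beta_s\le2+\alpha_s+\beta_s .
\]
Summing a geometric series for each $i$ gives
\[
\sum_s\alpha_s\le\tfrac43\,\E_i\|v_i\|^2\le\tfrac43q,\qquad\sum_s\beta_s\le2\,\E_i\|v_i\|^2\le2q .
\]
Averaging over the $q$ values of $s$ proves the claim. By \eqref{eq:chevet}, $\E\|J^TY\|_\op\le14\sqrt{q/N}$.

\emph{All matrices $Y$.} Let $\gamma_a$ be independent standard Gaussian variables, and let $G_a$ be independent $q\times q$ standard Gaussian matrices. Suprema below are over $\|Y\|_\op\le1$. We have
\begin{align*}
\E\sup_Y\Big[\frac1m\sum_a\|J_a^TY\|_\op-\E\|J^TY\|_\op\Big]
&\le\frac{\sqrt{2\pi}}m\,\E\sup_Y\sum_a\gamma_a\|J_a^TY\|_\op\\
&\le\frac{\sqrt{2\pi}}m\,\E\sup_Y\sum_a\tr(G_a^TJ_a^TY)\\
&\le\frac{\sqrt{2\pi q}}m\,\E\Big\|\sum_aJ_aG_a\Big\|_F
\le\frac{\sqrt{2\pi}\,q^{3/2}}{\sqrt m}\le\sqrt{\frac qN}.
\end{align*}
The first step is Gaussian symmetrization. The second is the Sudakov--Fernique inequality, applied conditionally on the $J_a$; it applies because $\big|\|J_a^TY\|_\op-\|J_a^TY'\|_\op\big|\le\|J_a^T(Y-Y')\|_F$. The third uses $\|Y\|_F\le\sqrt q$.

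Thus the supremum over $Y$ of the left side of (b) has mean at most $15\sqrt{q/N}$. By Markov's inequality, (b) fails with probability at most $1/2$. So (a) and (b) hold together with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Take the isometries of Lemma~\ref{lem:frame} and let $X=\bigcup_aJ_a\mathcal N$. The total number of nonzero coordinates is at most $m\cdot5^q\cdot4^qq=100Nq^320^q$.

Suppose that $f$ satisfies \eqref{eq:gram} with $k\le N/2$. Take the matrices $A_a$ of Lemma~\ref{lem:nuclear}, and put $\Delta_{ab}=A_a^TA_b-J_a^TJ_b$ and $\nu=N/(mq)$. The $k\times N$ matrix $A=\nu\sum_aA_aJ_a^T$ satisfies
\[
A^TA=S^2+\nu^2\sum_{a,b}J_a\Delta_{ab}J_b^T .
\]
Let $P$ be the projection onto $\ker A$. Its rank is at least $N/2$, so (a) gives
\[
\|SP\|_F\ge\sqrt{N/2}-\sqrt N/5\ge\sqrt N/2 .
\]
Since $\tr(PA^TA)=0$, we obtain
\begin{align*}
\frac N4\le\tr(PS^2)&=-\nu^2\sum_{a,b}\tr\big(J_b^TPJ_a\,\Delta_{ab}\big)
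\le\nu^2\sum_{a,b}\|J_b^TPJ_a\|_\op\,\|\Delta_{ab}\|_*\\
&\le\frac{N^2}{q^2}\cdot30\sqrt{\frac qN}\cdot20\delta q=\frac{600\,\delta N^{3/2}}{\sqrt q}.
\end{align*}
The last inequality uses Lemma~\ref{lem:nuclear}, and (b) with $Y=PJ_a$ for each $a$. Hence $N\ge q/(2400\delta)^2$, contrary to the hypothesis.
\end{proof}

\subsection{Optimal Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $\eps\le10^{-4}$ and $\eps^2n\ge100$. Put
\[
q=\lfloor\log_{100}(\eps^2n)\rfloor\ge1,\qquad N=\lfloor q/(5000\eps)^2\rfloor\ge4q .
\]
Let $X$ be the set of Theorem~\ref{thm:sparse}, with $Z$ nonzero coordinates in total. Since $q^4\le5^q$,
\[
N+4Z\le401Nq^320^q\le\eps^{-2}q^420^q\le\eps^{-2}100^q\le n .
\]
Take $U$ and $\iota$ from Lemma~\ref{lem:three}, with accuracy $\eps$. If $g$ satisfies (R1), then $f=g\circ\iota$ satisfies \eqref{eq:gram} with $\delta=2\eps$. As $N<q/(4800\eps)^2$, Theorem~\ref{thm:sparse} gives
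\[
k>N/2\ge c\,\eps^{-2}\log(2+\eps^2n).
\]

In the remaining cases let $U$ be an orthonormal basis, whose Markov boundaries are empty. Let $g$ satisfy (R1). If $\eps^2n<100$, the Gram matrix $\Gamma$ of $g(U)$ satisfies
\[
k\ge\operatorname{rank}\Gamma\ge\frac{(\tr\Gamma)^2}{\|\Gamma\|_F^2}\ge\frac{(2n/3)^2}{2n+\eps^2n^2}\ge cn .
\]
If $\eps>10^{-4}$, note that the vectors $g(u_i)$ have squared norms at most $4/3$ and pairwise squared distances at least $2-4\eps\ge2/3$. Comparing volumes gives $k\ge c\log n$, while $D(n,\eps)\le10^8\log(2+n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The identity map is a strong reduction into $\R^n$. So it suffices to prove the upper bounds with $\eps^{-2}\log(2+\eps^2n)$ in place of $D(n,\eps)$. If $\eps^2n\ge n^{\eta/2}$, then $\log(2n)\le(4/\eta)\log(2+\eps^2n)$, and Proposition~\ref{prop:gauss} gives both bounds. Otherwise the hypothesis forces $r\le n^{1-\eta}$. Then $\sqrt{nr}\le n^{1-\eta/2}<\eps^{-2}$, and Theorem~\ref{thm:exact} gives both bounds.

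Theorem~\ref{thm:lower} gives $k_{\mathrm s}(n,r,\eps)\ge k(n,r,\eps)\ge c\,D(n,\eps)$ for all $r\ge3$. It remains to show that $k_{\mathrm s}(n,r,\eps)\ge r+1$. Let $\Sigma$ be block diagonal, with a block $\frac12(I+\mathbf 1\mathbf 1^T)$ of order $r+1$ followed by an identity block. The first block has inverse $2(I-\mathbf 1\mathbf 1^T/(r+2))$. By Lemma~\ref{lem:precision}, the boundary of each of $u_1,\dots,u_{r+1}$ consists of the other $r$, and all remaining boundaries are empty. By (R3), none of $g(u_1),\dots,g(u_{r+1})$ lies in the span of the others. These vectors are therefore linearly independent, and the dimension is at least $r+1$.
\end{proof}

\end{document}
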